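# The Cost of an Unknown Noise Rate in Learning k-DNF from Noisy Attributes: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often have correct labels but corrupted attributes, while the learned rule must work on true attributes. In the standard model, every attribute is flipped independently at a common rate. It has been known since 1988 that $k$-DNF formulas are PAC learnable when this rate is given. For an unknown rate, Goldman and Sloan (1995) gave an algorithm for conjunctions and left $k$-DNF open.

In this work, we give a proper polynomial-time learner for every fixed $k$ and determine the sample complexity up to logarithmic factors. With $n$ attributes and error $\varepsilon$, it is $\tilde\Theta(n^{k(k+1)}/\varepsilon^{2k})$ when the rate is unknown, against $\tilde\Theta(n^{2k}/\varepsilon^2)$ when it is known. We also locate the transition. Knowing the rate slightly more precisely than $\varepsilon n^{-(k+1)/2}$ is as good as knowing it exactly, and knowing it slightly less precisely is as bad as not knowing it. The lower bounds hold for arbitrary learners, at any fixed positive rate, provided that $\varepsilon$ is not exponentially small in $n^{1/6}$.

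## 1 Introduction

The attributes stored in a training set are often not the true ones. Sensors fail, records are mistyped, and survey answers are randomized to protect the respondents [18]. A learner that seeks the rule linking the *true* attributes to the label has to undo this corruption, and it may not be told how strong the corruption is.

Shackelford and Volper [16] formalized this situation in the PAC model [17]. Each of the $n$ attributes of a training example is flipped independently with probability $\eta<1/2$, the label is left intact, and the hypothesis is evaluated on clean examples. They showed that $k$-DNF formulas are learnable under every distribution if $\eta$ is known. Decatur and Gennaro [6] showed that an inverse-polynomial approximation of $\eta$ is enough. Goldman and Sloan [7] dispensed with knowledge of $\eta$ for conjunctions, which by duality is the case $k=1$.

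For $k\geq2$, no single attribute need be constant on either class, so there may be no attribute from which to read off the rate. *Whether $k$-DNF formulas can be learned at an unknown rate was left open in [7] and, to our knowledge, has remained open.*

We answer this question and quantify what the missing information costs. Fix $k$ and put
$$w_*=\varepsilon\, n^{-(k+1)/2}.$$
Our contributions are the following.

1. $k$-DNF formulas are properly learnable in time polynomial in $n$, $1/\varepsilon$ and $1/(1-2\eta)$, with no information about $\eta$ (Corollary 4.1). If $\eta$ is only known to be bounded away from $1/2$, then $\tilde O(n^{k(k+1)}/\varepsilon^{2k})$ examples suffice (Theorem 4.2).
2. This number is necessary up to logarithmic factors, even for a learner with unlimited time that has only two possible instances to consider (Theorem 4.4).
3. If $\eta$ is known to within $w_*$ divided by a polylogarithmic factor, the sample complexity drops to $\tilde\Theta(n^{2k}/\varepsilon^2)$ (Theorems 4.1 and 4.3). The lower bound in item 2 already applies when the uncertainty is $w_*$ times a polylogarithmic factor.

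Appendix A contains the proofs.

## 2 Related Work

**Known noise rate.** The algorithm of [16] inverts the noise on each set of $k$ attributes and keeps the terms that appear never to hold on a negative example. Decatur and Gennaro [6] extend this approach to statistical query algorithms whose queries read few attributes. They require the rates, or close approximations, as input. They also prove sample lower bounds, but we know of no earlier bound that separates a known common rate from an unknown one. Bshouty et al. [3] study attribute noise under the uniform distribution. Kou et al. [11] obtain sharp bounds for margin halfspaces when attributes are erased at a known rate.

**Unknown noise rate.** The positive result of [7] is sometimes summarized as removing the need to know the rate, but it concerns conjunctions. The same paper shows that learning is impossible, beyond a very small amount of noise, when each attribute has its own unknown rate. Cheraghchi et al. [4] study that harder model and allow a list of hypotheses. Lovett and Zhang [12] consider unknown rates in population recovery, for distributions of small support.

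**Techniques.** We use the noise correction of [16, 18]. We bound the rate through the nonnegativity of the corrected frequencies, a principle known as maximal denoising in work on label noise [15]. Makhlouf et al. [13] compute, for one randomized attribute, the noise level at which the decision on each cell of the data changes. We rank terms by a critical level of the same kind. Simulating several weak reports from one randomized response is a case of a result of Kairouz et al. [8]. Our reweighting procedure controls the partial derivatives that govern polynomial concentration [10], and it is related in purpose to the truncated subgraph counts of [9]. Hiding an atom by matching moments, as in Lemma 4.5, is a known device [5, 11, 14].

## 3 Preliminaries and Notation

Throughout, $k\ge1$ is fixed, $n\ge k$, $0<\varepsilon\le1/2$, and $L=\ln(2n/\varepsilon)$. We write $|x|$ for the Hamming weight of $x$.

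A *subterm* is a set $K$ of at most $k$ literals on distinct variables, and $K(x)\in\{0,1\}$ is the value of their conjunction. A *term* is a subterm of size exactly $k$. There are $N=2^k\binom nk\le(2n)^k$ terms. After its shorter conjunctions are expanded, a $k$-DNF formula is a disjunction of terms, and we identify it with the set of these terms.

### 3.1 The framework

An *instance* consists of a distribution of $X\in\{0,1\}^n$, a $k$-DNF target $f$, and a rate $\eta\in[0,1/2)$. The learner receives independent copies of $(X',Y)$, where $Y=f(X)$ and $X'$ is obtained by flipping each bit of $X$ independently with probability $\eta$. The error of a hypothesis $h$ is $\mathbb P[h(X)\ne f(X)]$. *The error is measured on $X$, which the learner never observes.*

**Definition 1 (Sample complexity).** Let $I\subset[0,1/2)$ be a closed interval. We denote by $m_k(n,\varepsilon,I)$ the least number of examples with which some learner achieves error at most $\varepsilon$, with probability at least $2/3$, on every instance with $\eta\in I$.

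The definition places no restriction on time or on the form of $h$. For our algorithms, we count arithmetic operations and biased coin tosses at unit cost.

### 3.2 The noise operator

It is convenient to work with the *correlation* $\rho=1-2\eta$. An *$r$-copy* of $x$ is obtained by flipping each bit independently with probability $(1-r)/2$. Let $R_r$ be the corresponding linear operator on signed measures, and let $\|\cdot\|$ be the $\ell_1$ norm. The operator $R_r$ acts factorwise on products, does not increase $\|\cdot\|$, and satisfies $R_rR_{r'}=R_{rr'}$.

On a cube $\{0,1\}^d$, we write $U_0$ for the point mass at the origin, $U_1$ for the uniform distribution on the points of weight one, and $B_t$ for the product of Bernoulli$(t)$ distributions.

### 3.3 Standard inequalities

Besides the Hoeffding and Chernoff bounds, we use three facts.

- **Bonami's inequality** [1]. Let $\psi$ be a homogeneous multilinear polynomial of degree $i$ in independent uniform signs, and let $q\ge2$. Then $(\mathbb E|\psi|^q)^{1/q}$ is at most $(q-1)^{i/2}$ times the Euclidean norm of the coefficients of $\psi$.
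- **Markov's polynomial inequality** [2]. A real polynomial $\psi$ of degree at most $M$ satisfies $\max_{[0,b]}|\psi'|\le(2M^2/b)\max_{[0,b]}|\psi|$.
- **Hellinger distance.** For distributions $P$ and $Q$, let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. This quantity is subadditive over products and is at most $\|P-Q\|$. It is at most $a^2$ if $|P-Q|\le aQ$ pointwise. The total variation distance between $P^{\otimes m}$ and $Q^{\otimes m}$ is at most $\sqrt{mH^2(P,Q)}$.

## 4 Quantitative Analysis of the Cost of an Unknown Rate

For the upper bounds, we begin with the usual assumption that the noise is bounded away from $1/2$. Corollary 4.1 removes it.

**Assumption 4.1.** The learner is given $\rho_0\in(0,1/2]$ such that $I\subseteq[0,(1-\rho_0)/2]$.

Table 1 collects our notation. With $\zeta$ denoting the failure probability, $\tilde O$ hides constants and powers of $\log(n/(\varepsilon\rho_0\zeta))$ that depend only on $k$.

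**Table 1: Definitions and parameters.**

| Symbol | Meaning |
|---|---|
| $p=\mathbb P[Y=0]$ | mass of the negative class |
| $\mu(g)=\mathbb P[Y=0,\ g(X)=1]$ | false positive mass of $g$ |
| $K^r(z)=\prod_{\ell\in K}\big(\tfrac12+\tfrac1r(\ell(z)-\tfrac12)\big)$ | subterm corrected for correlation $r$ |
| $F_T(r)=\mathbb E[(1-Y)\,T^r(X')]$ | corrected frequency of the term $T$ |
| $\delta(r)=(1-\rho/r)/2$, for $r\ge\rho$ | flip rate left after correcting for $r$ |
| $\beta=\varepsilon/(16N)$ | failure probability of the reweighting |
| $J=(k-1)\lceil\log_2N\rceil+1,\quad\theta=\rho_0/J$ | number and correlation of simulated copies |
| $q=\lceil\ln(2^kNJ/\beta)\rceil,\quad\Lambda=20\sqrt{nq}/\theta$ | moment order and scale of fluctuations |
| $\alpha=\varepsilon/(64n\Lambda^{k-1})$ | tolerated residual noise |

Note that $|K^r(z)|\le r^{-k}$. Since $J,q=O(L)$, we also have
$$\alpha=\Omega\big(w_*\,(\rho_0L^{-3/2})^{k-1}\big).\tag{1}$$

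The first lemma describes the effect of correcting for less noise than is present.

**Lemma 4.1 (Quantification of the corrected frequencies).** *Let $\rho\le r\le1$, and let $X^{(r)}$ be a $(\rho/r)$-copy of $X$. For every term $T$, we have $F_T(r)=\mathbb P[Y=0,\ T(X^{(r)})=1]$, and hence*
$$\max\{p\,\delta(r)^k,\ 2^{-k}\mu(T)\}\ \le\ F_T(r)\ \le\ \mu(T)+\delta(r).$$

Thus a target term has corrected frequency zero at $r=\rho$. Conversely, a small corrected frequency at some $r\geq\rho$ bounds the residual noise, though only through its $k$-th power.

### 4.1 Impact of residual noise on testing a formula

A natural test of a candidate $g$ estimates how many of its terms hold on a negative example. One uncorrected flip can raise this count by order $n^{k-1}$. The next lemma gives a statistic for which one flip costs only about $n^{(k-1)/2}$.

**Lemma 4.2 (A damped count).** *There is a randomized polynomial-time procedure that takes a $k$-DNF $g$, a number $r\in[\rho_0,1]$ and a string $z$, and returns a number $V(g,r,z)$ of absolute value at most $N\theta^{-k}$. If $z$ is an $r$-copy of $x$, then for every $x_0\in\{0,1\}^n$,*
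$$(1-\beta)\,g(x)\ \le\ \mathbb E\,V(g,r,z)\ \le\ \sum_{T\in g}T(x_0)+\Lambda^{k-1}|x\oplus x_0|+\beta N.$$

The procedure lowers the weights of terms that share a heavily used subterm. It does so only when enough weight remains to detect that $g(x)=1$. Applying it to the negative examples gives the test that we need.

**Lemma 4.3 (Testing with an inexact rate).** *Let $r\in[\rho,1]$ satisfy $p\,\delta(r)\le\alpha$, and put $W_g=(1-Y)V(g,r,X')$. Then*
$$(1-\beta)\mu(g)-\frac{\varepsilon}{64}\ \le\ \mathbb E\,W_g\ \le\ \sum_{T\in g}\mu(T)+\frac{5\varepsilon}{64}.$$

### 4.2 Upper bounds

The learner has one parameter $\tau$. Let $G$ be a grid of mesh at most $\rho_0\tau$ on the interval $\{1-2t:t\in I\}$, containing both endpoints and having $O(1/(\rho_0\tau))$ points.

1. From a first sample, estimate $F_T(r)$ to within $\tau/2$ for all terms $T$ and all $r\in G$. Say that $T$ *passes at $r$* if the estimate is at most $\tau$. If the sample has no positive example, or if no term ever passes, output the constant $0$.
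2. Discard the terms that never pass. For each remaining term, let $r_T$ be the largest $r$ at which it passes. Sort these terms by decreasing $r_T$, and let $g_i$ consist of the first $i$ of them, for $i\ge0$. Put $\hat r=\max_Tr_T$.
3. From a second sample, estimate each $\mathbb E\,W_{g_i}$, with $r=\hat r$, to within $\varepsilon/16$. Output the longest $g_i$ whose estimate is at most $\varepsilon/4$.

The empty formula $g_0$ has $V=0$, so it always qualifies in step 3.

#### 4.2.1 First scenario: the rate is known closely

**Theorem 4.1 (Upper bound, narrow interval).** *Suppose that $I$ has length at most $\rho_0\alpha$, and take $\tau=\varepsilon/(2^{k+5}N)$. With probability at least $1-\zeta$, the learner outputs a $k$-DNF of error at most $\varepsilon$. It uses $\tilde O(\rho_0^{-2k}\,n^{2k}/\varepsilon^2)$ examples and time polynomial in $n$, $1/\varepsilon$, $1/\rho_0$ and $\log(1/\zeta)$.*

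#### 4.2.2 Second scenario: the rate is unknown

**Theorem 4.2 (Upper bound, arbitrary interval).** *Let $I$ be any interval satisfying Assumption 4.1, and take $\tau=\alpha^k/2$. The guarantees of Theorem 4.1 on error and time hold with*
$$\tilde O\big(\rho_0^{-2k^2}\,n^{k(k+1)}/\varepsilon^{2k}\big)$$
*examples.*

A valid $\rho_0$ can itself be found from the data.

**Corollary 4.1.** *There is a learner that is given only $k,n,\varepsilon,\zeta$ and has the following property on every instance. With probability at least $1-\zeta$, it halts in time polynomial in $n$, $1/\varepsilon$, $1/(1-2\eta)$ and $\log(1/\zeta)$, and outputs a $k$-DNF of error at most $\varepsilon$.*

**Discussion.** The bound in Theorem 4.2 is $\tilde O(w_*^{-2k})$ for fixed $\rho_0$. The test tolerates residual noise of about $w_*$. Certifying this level through Lemma 4.1 requires frequencies accurate to about $w_*^k$, and hence about $w_*^{-2k}$ examples.

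Negating the labels gives the same results for $k$-CNF. They therefore also apply to $k$-term DNF, to decision trees of depth $k$ and to functions of $k$ variables, with $k$-CNF or $k$-DNF hypotheses.

### 4.3 Lower bounds

In this section, $\eta\in(0,1/2)$ is fixed, $\rho=1-2\eta$, and constants may depend on $k$ and $\eta$. Put
$$M=\lceil2k\log_2(1/w_*)\rceil,\qquad s=\left\lceil\frac{4096\,M^6}{\eta(1-\eta)}\right\rceil .$$
Thus $2k\le M=O(L)$ and $2^{-M}\le w_*^{2k}$.

The first lemma says that, after noise, a move from weight zero to weight one looks like a signed measure of norm only about $d^{-1/2}$.

**Lemma 4.4 (Imitating one flip).** *Let $d\ge1$ and $\gamma=4M^2/\sqrt{\eta(1-\eta)d}$. There is a signed measure $\Gamma$ on $\{0,1\}^d$ of total mass zero such that*
$$\|\Gamma\|\le\gamma\qquad\text{and}\qquad\|R_\rho(U_1-U_0-\Gamma)\|\le\gamma2^{-M}.$$

The second lemma prevents the positive examples from revealing the instance.

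**Lemma 4.5 (Hiding the origin).** *For every $\sigma\in(0,1]$, there are distributions $P_A$ and $P_B$ on $\{0,1\}^s$ such that $P_A$ is supported on $\{|u|\ge k\}$, $P_B(0)\ge2/3$, and*
$$\|R_\rho P_A-R_{\rho\sigma}P_B\|\le4\cdot2^{-M}.$$

#### 4.3.1 First scenario: the rate is known

**Theorem 4.3 (Lower bound, known rate).** *There are constants $c,C>0$ such that, if $\varepsilon\le c$ and $n\ge CL^6$, then $m_k(n,\varepsilon,\{\eta\})\ge c\,n^{2k}/\varepsilon^2$.*

#### 4.3.2 Second scenario: the rate is unknown

**Theorem 4.4 (Lower bound, unknown rate).** *There are constants $c,C>0$ such that, if $\varepsilon\le c$, $n\ge CL^6$ and $I\supseteq[\eta,\ \eta+CL^{2k-2}w_*]$, then*
$$m_k(n,\varepsilon,I)\ \ge\ \frac{c}{L^{4k(k+2)}}\cdot\frac{n^{k(k+1)}}{\varepsilon^{2k}}.$$
*The bound holds even if the instance is known to be one of two given instances with monotone targets.*

**Discussion.** In the two instances, an additional flip rate $\delta\approx w_*$ belongs either to the data or to the noise. By Lemma 4.4, this is enough to conceal a negative mass of order $\varepsilon$ on points that are positive in the other instance. The only appreciable difference between the observations comes from $k$ simultaneous additional flips in a small block. That event has probability about $\delta^k$, and it changes the probability of each noisy observation by a relative amount of the same order. Detecting it takes about $\delta^{-2k}$ examples.

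## 5 Comparison of the Scenarios and Discussion

Fix $\eta\in(0,1/2)$ and consider intervals $I=[\eta,\eta+w]$ that stay bounded away from $1/2$. Under the conditions $\varepsilon\le c$ and $n\ge CL^6$, the four theorems and (1) give
$$m_k(n,\varepsilon,I)=\begin{cases}\tilde\Theta(n^{2k}/\varepsilon^2)&\text{if }w\le c\,L^{-3(k-1)/2}\,w_*,\\[1mm]\tilde\Theta(n^{k(k+1)}/\varepsilon^{2k})&\text{if }w\ge C\,L^{2(k-1)}\,w_*.\end{cases}$$

**Table 2: The bounds for small $k$, up to logarithmic factors.**

| $k$ | Known rate | Unknown rate | Critical precision $w_*$ |
|---|---|---|---|
| 1 | $n^2/\varepsilon^2$ | $n^2/\varepsilon^2$ | no transition |
| 2 | $n^4/\varepsilon^2$ | $n^6/\varepsilon^4$ | $\varepsilon/n^{3/2}$ |
| 3 | $n^6/\varepsilon^2$ | $n^{12}/\varepsilon^6$ | $\varepsilon/n^2$ |
| 4 | $n^8/\varepsilon^2$ | $n^{20}/\varepsilon^8$ | $\varepsilon/n^{5/2}$ |

The case $k=1$ solved in [7] is the only one in which ignorance of the rate leaves the exponents unchanged. For larger $k$, the entire polynomial increase occurs while $w$ crosses a window of polylogarithmic ratio around $w_*$. In the setting of [6], this identifies how good the supplied approximation must be to retain the known-rate sample complexity.

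## 6 Conclusion

For every fixed $k$, $k$-DNF formulas can be learned properly and in polynomial time under uniform attribute noise of unknown rate. Not knowing the rate raises the exponent of $n$ in the sample complexity from $2k$ to $k(k+1)$, and the exponent of $1/\varepsilon$ from $2$ to $2k$. Both increases are unavoidable.

We have not optimized the logarithmic factors, and we do not claim that the dependence on $1-2\eta$ is tight. It would also be useful to determine the exponents when the labels are noisy as well.

## References

[1] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] N. Bshouty, J. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *COLT*, 1999.

[4] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. List learning with attribute noise. arXiv:2006.06850.

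[5] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[6] S. Decatur and R. Gennaro. On learning from noisy and incomplete examples. *COLT*, 353–360, 1995.

[7] S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica* 14(1):70–84, 1995.

[8] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[9] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[10] J. H. Kim and V. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica* 20, 2000.

[11] Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885.

[12] S. Lovett and J. Zhang. Noisy population recovery from unknown noise. *COLT*, 2017.

[13] K. Makhlouf, T. Stefanović, H. H. Arcolezi, and C. Palamidessi. A systematic and formal study of the impact of local differential privacy on fairness: Preliminary results. arXiv:2405.14725.

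[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[15] C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. *COLT*, 2013.

[16] G. Shackelford and D. Volper. Learning $k$-DNF with noise in the attributes. *COLT*, 97–103, 1988.

[17] L. Valiant. A theory of the learnable. *Commun. ACM* 27(11), 1984.

[18] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA* 60, 1965.

[19] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A Appendix

### A.1 Proofs of the upper bounds

**Proof of Lemma 4.1.** If $z$ is an $r$-copy of $x$, then $\mathbb E[\ell(z)-\frac12]=r(\ell(x)-\frac12)$ for each literal $\ell$. By independence of the coordinates,
$$\mathbb E\,K^r(z)=K(x)\quad\text{for every subterm }K.\tag{2}$$
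We may generate $X'$ as an $r$-copy of $X^{(r)}$, so (2) gives the identity.

Given $X$, each literal of $T$ holds at $X^{(r)}$ independently. It does so with probability $1-\delta(r)\ge1/2$ if it holds at $X$, and with probability $\delta(r)\le1/2$ otherwise. Hence $\mathbb P[T(X^{(r)})=1\mid X]$ is always at least $\delta(r)^k$. It is at least $2^{-k}$ if $T(X)=1$, and at most $\delta(r)$ if $T(X)=0$. Multiplying by $1-Y$ and averaging gives the inequalities. ∎

**Proof of Lemma 4.2.**

*Step 1: independent copies.* For a bit $b$, let $\Pi_b$ be the law on $\{0,1\}^J$ of $J$ independent $\theta$-copies of $b$. Define
$$\Pi'_b=\frac{1+r}{2r}\,\Pi_b-\frac{1-r}{2r}\,\Pi_{1-b}.$$
This signed measure has total mass one. The function $t\mapsto\ln\frac{1+t}{1-t}$ is convex on $[0,1)$ and vanishes at $0$. Since $\theta=\rho_0/J$, we obtain pointwise
$$\frac{\Pi_{1-b}}{\Pi_b}\le\Big(\frac{1+\theta}{1-\theta}\Big)^J\le\frac{1+\rho_0}{1-\rho_0}.$$
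As $r\ge\rho_0$, it follows that $\Pi'_b$ is nonnegative. Direct substitution gives
$$\tfrac{1+r}2\,\Pi'_b+\tfrac{1-r}2\,\Pi'_{1-b}=\Pi_b.$$
The procedure draws from $\Pi'_{z_i}$ independently for each coordinate $i$. When $z$ is an $r$-copy of $x$, this produces $J$ independent $\theta$-copies of $x$.

*Step 2: the procedure.* Each $T\in g$ has a weight $a_T$, initially $1$. For the analysis, define the *load* of a subterm $K$, with respect to the current weights, by
$$\phi_K=\sum_{T\in g,\ T\supseteq K}a_T\,(T\setminus K)(x).$$
For $j=k-1,k-2,\dots,1$, in this order, perform $\lceil\log_2N\rceil$ rounds *at level $j$*. In each round, take an unused copy $z'$ and compute, for every subterm $K$ of size $j$,
$$\hat\phi_K=\sum_{T\in g,\ T\supseteq K}a_T\,(T\setminus K)^\theta(z').$$
Call $K$ *heavy* in this round if $\hat\phi_K>\frac23\Lambda^{k-j}$. Then halve, once, the weight of every term that contains a heavy subterm.

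After all the rounds, use the last copy $z''$ and return $V=\sum_{T\in g}a_TT^\theta(z'')$. Clearly $|V|\le N\theta^{-k}$, and the time is polynomial for fixed $k$. The copy $z''$ is independent of the weights, so (2) gives $\mathbb E V=\mathbb E\phi_\emptyset$ for the final weights. Moreover, $0\le\phi_\emptyset\le N$ always.

*Step 3: the loads become small.* Call a round at level $j$ *accurate* if $|\hat\phi_K-\phi_K|\le\frac13\Lambda^{k-j}$ for all $K$ of size $j$. Suppose that all rounds at level $j$ are accurate. We claim that, from the end of this level onward,
$$\phi_K\le\Lambda^{k-|K|}\tag{3}$$
for every $K$ of size $j$. If $K$ is not heavy in some round, then (3) holds at that time, and loads never increase. If $K$ is heavy in every round, then $\phi_K\le N2^{-\lceil\log_2N\rceil}\le1$ at the end. For $|K|=k$, (3) holds from the start.

*Step 4: the rounds are accurate.* Consider a round at level $j$, and condition on a history in which all earlier rounds were accurate. The weights are then fixed, and (3) holds for all subterms of size greater than $j$.

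For a literal $\ell$, put $\xi_\ell=\{\ell\}^\theta(z')-\ell(x)$. These variables have mean zero and absolute value at most $1/\theta$. They are independent across coordinates, and $\xi_{\neg\ell}=-\xi_\ell$. Expanding the products gives
$$\hat\phi_K-\phi_K=\sum_{i=1}^{k-j}\psi_i,\qquad\psi_i=\sum_{K'\supset K,\ |K'|=j+i}\phi_{K'}\prod_{\ell\in K'\setminus K}\xi_\ell.$$
View $\psi_i$ as a homogeneous multilinear polynomial in the vector $\xi$ of the $n$ variables attached to the unnegated literals. It has at most $n^i$ monomials. By (3), each coefficient has absolute value at most $2^i\Lambda^{k-j-i}$.

Given $\xi$, draw a vector $\epsilon'$ of independent signs with mean $\theta\xi$. Unconditionally, these signs are independent and uniform. By multilinearity, $\psi_i(\xi)=\theta^{-i}\,\mathbb E[\psi_i(\epsilon')\mid\xi]$. The inequalities of Jensen and Bonami now give
$$(\mathbb E|\psi_i(\xi)|^q)^{1/q}\le\Big(\frac{2\sqrt{nq}}{\theta}\Big)^i\Lambda^{k-j-i}=10^{-i}\Lambda^{k-j}.$$
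Summing over $i$ yields $(\mathbb E|\hat\phi_K-\phi_K|^q)^{1/q}\le\Lambda^{k-j}/9$. Therefore
$$\mathbb P\big[|\hat\phi_K-\phi_K|>\tfrac13\Lambda^{k-j}\big]\le3^{-q}.$$
There are at most $2^kN$ subterms and fewer than $J$ rounds. Hence all rounds are accurate except with probability at most $2^kNJ\,3^{-q}\le\beta$.

*Step 5: the two inequalities.* Assume that all rounds are accurate.

If $g(x)=1$, then $\phi_\emptyset\ge1$ initially. A round changes $\phi_\emptyset$ only if a term that holds at $x$ contains a heavy subterm $K$. In that case $K(x)=1$, so before the round
$$\phi_\emptyset\ge\phi_K>\tfrac13\Lambda^{k-j}\ge2.$$
The round reduces $\phi_\emptyset$ by a factor of at most two. Thus $\phi_\emptyset\ge1$ at the end.

Next, a term that holds at $x$ either holds at $x_0$, or contains one of the $|x\oplus x_0|$ literals that are true at $x$ and false at $x_0$. Applying (3) to each of these literals gives
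$$\phi_\emptyset\le\sum_{T\in g}T(x_0)+\Lambda^{k-1}|x\oplus x_0|.$$
On the remaining event, which has probability at most $\beta$, we use $0\le\phi_\emptyset\le N$. Taking expectations proves the lemma. ∎

**Proof of Lemma 4.3.** Generate $X'$ as an $r$-copy of $X^{(r)}$. Condition on $(X,X^{(r)})$ and apply Lemma 4.2 with $x=X^{(r)}$ and $x_0=X$. We have
$$\mathbb E\big[(1-Y)\,|X\oplus X^{(r)}|\big]=p\,n\,\delta(r)\le\frac{\varepsilon}{64\Lambda^{k-1}}.$$
The upper bound follows because $\beta N=\varepsilon/16$. The lower bound follows from $g(X^{(r)})\ge g(X)-|X\oplus X^{(r)}|$ and $\Lambda\ge1$. ∎

**Proof of Theorems 4.1 and 4.2.** Both choices of $\tau$ satisfy
$$2^{k+1}N\tau\le\varepsilon/16.\tag{4}$$
For the first choice, this is an equality. For the second, $2^kN\alpha^k\le(4n\alpha)^k\le(\varepsilon/16)^k$.

By Hoeffding's inequality and a union bound, samples of sizes
$$m_1=O\big(\rho_0^{-2k}\tau^{-2}\log(N|G|/\zeta)\big),\qquad m_2=O\big(N^2\theta^{-2k}\varepsilon^{-2}\log(N/\zeta)\big)$$
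make all the estimates accurate with probability at least $1-\zeta/2$. For the second sample, we apply the inequality conditionally on the first. Except with probability $\zeta/2$, the first sample also contains a positive example whenever $\mathbb P[Y=1]>\varepsilon$. The stated bounds on samples and time follow from the definition of $\tau$ and from (1). Assume from now on that these events occur.

If no positive example is seen, the constant $0$ has error at most $\varepsilon$. Otherwise, $f$ has at least one term. Let $r_*$ be the smallest point of $G$ with $r_*\ge\rho$. Then
$$\delta(r_*)=\frac{r_*-\rho}{2r_*}\le\frac\tau2.$$
Every $T\in f$ has $\mu(T)=0$, so by Lemma 4.1 it passes at $r_*$. In particular, $\hat r\ge\rho$.

We next check that $p\,\delta(\hat r)\le\alpha$.

- In Theorem 4.1, $\hat r-\rho\le2\rho_0\alpha$, so $\delta(\hat r)\le\alpha$.
- In Theorem 4.2, some term $T$ passes at $\hat r$. Lemma 4.1 gives $(p\,\delta(\hat r))^k\le p\,\delta(\hat r)^k\le F_T(\hat r)\le2\tau=\alpha^k$.

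Thus Lemma 4.3 applies in step 3.

Let $g_*$ consist of the remaining terms with $r_T\ge\rho$. It is one of the formulas $g_i$, and it contains $f$. By Lemma 4.1, each of its terms satisfies $\mu(T)\le2^kF_T(r_T)\le2^{k+1}\tau$. By (4) and Lemma 4.3, the estimate for $g_*$ is at most
$$\frac\varepsilon{16}+\frac{5\varepsilon}{64}+\frac\varepsilon{16}<\frac\varepsilon4.$$
The output $h$ therefore contains $g_*$, and so it contains $f$. Its error is consequently $\mu(h)$. Since $\mathbb E W_h\le5\varepsilon/16$, Lemma 4.3 gives $(1-\beta)\mu(h)\le21\varepsilon/64$. Hence $\mu(h)\le\varepsilon$. ∎

**Proof of Corollary 4.1.** Estimate $p$ to within $\varepsilon/4$, with failure probability $\zeta/3$. Output the constant $1$ if the estimate is at most $\varepsilon/2$, and the constant $0$ if it is at least $1-\varepsilon/2$. In both cases the error is at most $\varepsilon$. In the remaining case, $\varepsilon/4\le p<1$, so $f$ has a term $T$.

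For a set $S$ of variables, let $c_S=\mathbb E[(1-Y)(-1)^{\sum_{i\in S}X_i}]$. The same expectation with $X'$ in place of $X$ equals $\rho^{|S|}c_S$. Hence the examples allow us to estimate
$$c_*=\max_{1\le|S|\le k}\rho^{|S|}|c_S|\ \le\ \rho.$$
Expanding $T$ into parities turns $\mu(T)=0$ into an identity $p+\sum_S\pm c_S=0$, where $S$ ranges over the nonempty sets of variables of $T$. Thus $c_*\ge\rho^kp/2^k\ge\rho^k\varepsilon/2^{k+2}$.

For $i=1,2,\dots$, estimate $c_*$ to within $2^{-i}$, with failure probability $2^{-i}\zeta/3$. Stop at the first $i$ for which the estimate is at least $2\cdot2^{-i}$, and put $\rho_0=2^{-i}$. If all the estimates are accurate, then $\rho_0\le c_*\le\rho$. The search also stops no later than the first $i$ with $3\cdot2^{-i}\le c_*$, so $\rho_0\ge c_*/6$. Now apply Theorem 4.2 to fresh examples, with $I=[0,(1-\rho_0)/2]$ and failure probability $\zeta/3$. ∎

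### A.2 Proofs of the lower bounds

We first record two facts used for Lemmas 4.4 and 4.5.

*Expansion of a noisy product measure.* On $\{0,1\}^d$, put $b=\frac12\sqrt{\eta(1-\eta)/d}$. The density of $R_\rho B_t=B_{\eta+\rho t}$ with respect to $B_\eta$ is
$$\prod_{l=1}^d\big(1+\rho t\,\chi(z_l)\big),\qquad\chi(z_l)=\frac{z_l-\eta}{\eta(1-\eta)}.$$
Collecting powers of $t$, write $R_\rho B_t=\sum_it^iE_i$. Under $B_\eta$, the variables $\chi(z_l)$ are independent, with mean zero and variance $1/(\eta(1-\eta))$. Their products over distinct sets are orthogonal, so the Cauchy–Schwarz inequality gives
$$\|E_i\|\le\binom di^{1/2}(\eta(1-\eta))^{-i/2}\le(2b)^{-i}.$$
Consequently,
$$\Big\|R_\rho B_t-\sum_{i\le M}t^iE_i\Big\|\le2^{-M}\qquad\text{for }0\le t\le b.\tag{5}$$

*Representation of functionals.* Let $\mathcal L$ be a linear functional on the polynomials of degree at most $M$. Suppose that $|\mathcal L\psi|\le A\max_{t\in\mathcal T}|\psi(t)|$, where $\mathcal T$ is a compact interval. Then
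$$\mathcal L\psi=\sum_jc_j\psi(t_j)\quad\text{for finitely many }t_j\in\mathcal T,\text{ with }\sum_j|c_j|\le A.\tag{6}$$
Indeed, the convex hull of the functionals $\psi\mapsto\pm A\psi(t)$, for $t\in\mathcal T$, is compact. If $\mathcal L$ were outside it, a separating hyperplane would give a polynomial that violates the assumed bound.

**Proof of Lemma 4.4.** By Markov's polynomial inequality, (6) applies to $\mathcal L\psi=\psi'(0)$ on $[0,b]$, with $A=2M^2/b$. Put $\Gamma=d^{-1}\sum_jc_jB_{t_j}$. Taking $\psi=1$ shows that $\Gamma$ has total mass zero. Also, $\|\Gamma\|\le A/d=\gamma$.

For $i\le M$, the sum $\sum_jc_jt_j^i$ equals $1$ if $i=1$ and $0$ otherwise. Hence (5) gives $\|R_\rho\Gamma-E_1/d\|\le\gamma2^{-M}$. The derivative of $B_t$ at $t=0$ is $d(U_1-U_0)$, so $E_1/d=R_\rho(U_1-U_0)$. ∎

**Proof of Lemma 4.5.** Use the two facts above in dimension $s$, and put $a=b/(4M^2)$. The choice of $s$ gives $sa\ge8M$.

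Let $\psi$ have degree at most $M$. For $t\in[0,a]$, Markov's polynomial inequality gives $|\psi(t)|\le|\psi(a)|+\frac12\max_{[0,b]}|\psi|$. Hence $\max_{[0,b]}|\psi|\le2\max_{[a,b]}|\psi|$, and (6) applies to $\mathcal L\psi=\psi(0)$ on $[a,b]$ with $A=2$. Put $\Psi=\sum_jc_jB_{t_j}$. Then $\sum_jc_j=1$, and (5) gives
$$\|R_\rho(U_0-\Psi)\|\le2\cdot2^{-M}.$$

Group the summands by the sign of $c_j$ to write $\Psi=\Psi_+-\Psi_-$. The two parts have masses $Z$ and $Z-1$, where $1\le Z\le3/2$. Define
$$P_B=(U_0+\Psi_-)/Z,\qquad P'=R_\sigma\Psi_+/Z.$$
Both are distributions, $P_B(0)\ge2/3$, and $\|R_\rho P'-R_{\rho\sigma}P_B\|\le2\cdot2^{-M}$.

The operator $R_\sigma$ moves a Bernoulli parameter toward $1/2$. Thus $P'$ is a mixture of measures $B_t$ with $t\ge a$. Under each of them, $|u|$ has mean at least $8M\ge2k$, so the Chernoff bound gives $P'(|u|<k)\le e^{-M}$. Let $P_A$ be $P'$ conditioned on $|u|\ge k$. Then $\|P_A-P'\|\le2\cdot2^{-M}$, and the lemma follows. ∎

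*Common setting for Theorems 4.3 and 4.4.* Put $d=\lfloor n/(2k)\rfloor$ and $\lambda=(1-\eta)/\eta$, and let $\gamma$ be as in Lemma 4.4. For a large enough $C$, the condition $n\ge CL^6$ ensures that $s\le n/2$, $d\ge n/(4k)$ and $\gamma\le1$.

We use one block $u\in\{0,1\}^s$ and $k$ blocks $v=(v^1,\dots,v^k)$, each in $\{0,1\}^d$. The remaining variables are uniform and independent of everything else. They stay uniform under any noise, so we omit them from the notation. Labels are uniform in all instances. The squared Hellinger distance between two laws of a noisy example is therefore the average of the two values obtained by conditioning on the label.

Writing $\mathbf 1_x$ for the point mass at $x$, we have pointwise
$$R_\rho\mathbf 1_x\le\lambda^{|x|}\,R_\rho\mathbf 1_0.\tag{7}$$

**Proof of Theorem 4.3.** We use Assouad's method [19]. Put $\kappa=100\varepsilon$, which is at most $1/2$ for small $c$. Take $P_A$ and $P_B$ from Lemma 4.5 with $\sigma=1$.

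For $j\in[d]^k$, let $e_j$ be the value of $v$ whose $i$-th block is the $j_i$-th unit vector. Let $T_j$ be the conjunction of the $k$ variables that equal $1$ in $e_j$. For each $S\subseteq[d]^k$, define an instance with rate $\eta$ and target
$$f_S=[\,|u|\ge k\,]\ \vee\ \bigvee_{j\notin S}T_j.$$
To generate a clean example, draw $Y$ and $j$ independently and uniformly.

- If $Y=0$, set $u=0$. If $j\in S$, set $v=e_j$ with probability $\kappa$. In all other cases, set $v=0$.
- If $Y=1$, set $v=e_j$. Draw $u$ from $P_A$ if $j\in S$, and from $P_B$ otherwise.

The labels agree with $f_S$, which is a $k$-DNF.

Suppose that $S$ and $S'$ differ only in $j$. Their negative distributions differ by $\pm\kappa d^{-k}(\mathbf 1_{(0,e_j)}-\mathbf 1_{(0,0)})$, and both give the origin mass at least $1/2$. By (7), the squared Hellinger distance between their noisy versions is at most $(2\lambda^k\kappa d^{-k})^2$. Their noisy positive distributions are at $\ell_1$ distance at most $4\cdot2^{-M}\le4\varepsilon^2n^{-2k}$. Thus $H^2=O(\varepsilon^2n^{-2k})$ for one example.

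In every instance, the point $(u,v)=(0,e_j)$ has mass at least $\kappa/(2d^k)$, and it is negative exactly when $j\in S$. Given a hypothesis $h$, let $\hat S$ be the set of $j$ such that $h=0$ at this point for at least half of the values of the remaining variables. The error of $h$ is at least $\kappa|\hat S\triangle S|/(4d^k)$. A learner as in Definition 1 therefore satisfies, for every $S$,
$$\mathbb E|\hat S\triangle S|/d^k\le\tfrac13+\tfrac1{25}<0.38.$$

Let $t$ be the largest total variation distance between the laws of $m$ examples for two sets that differ in one element. If $S$ is uniformly random, each $j$ belongs to $\hat S\triangle S$ with probability at least $(1-t)/2$. Hence $t\ge0.24$. Since $t^2=O(m\varepsilon^2n^{-2k})$, the theorem follows. ∎

**Proof of Theorem 4.4.** Put
$$\kappa=12\varepsilon,\qquad\delta=\frac{4\kappa\gamma^{k-1}}{d},\qquad\sigma=1-2\delta.$$
Then $\delta=O(L^{2k-2}w_*)$ and $n\delta\le192k\varepsilon$. For a small enough $c$, we have $\lambda n\delta\le1/2$ and $2^k\kappa\le1/2$. In particular, $(1-\delta)^n\ge1/2$.

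*Step 1: the negative distributions of $v$.* Let $\Delta=U_1-U_0$ on $\{0,1\}^d$, and take $\Gamma$ from Lemma 4.4. On the blocks $v^2,\dots,v^k$, put
$$\Delta_*=\Delta^{\otimes(k-1)},\qquad\Gamma_*=\Gamma^{\otimes(k-1)}.$$
Both are the scalar $1$ when $k=1$, and both have total mass zero otherwise.

Let $\Delta_*^+$ and $\Delta_*^-$ be the positive and negative parts of $\Delta_*$. The measure $\Delta_*^-$ has mass at most $2^{k-1}$, and every point in its support has a zero block. Moreover, $\Delta_*^+\ge U_1^{\otimes(k-1)}$. Since $\|\Gamma_*\|\le\gamma^{k-1}$, there is a distribution $Q$ with $|\Gamma_*|\le\gamma^{k-1}Q$ pointwise.

Define the following measures on $v$:
$$\begin{aligned}
\omega&=U_1^{\otimes k},\\
\nu_B&=2\kappa\,U_1\otimes\Delta_*^-+c_0\,U_0\otimes Q,\\
\nu_A&=R_\sigma\nu_B+\kappa\,U_1\otimes(\Delta_*-\Gamma_*).
\end{aligned}$$
Here $c_0\ge1/2$ is chosen so that $\nu_B$ is a distribution. Every point in the support of $\nu_B$ has a zero block.

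The signed measure $\nu_A$ has total mass one. To show that it is nonnegative, we bound $R_\sigma\nu_B$ from below. In the first summand of $\nu_B$, keep only the event that no bit is flipped, which has probability at least $1/2$. In the second summand, keep only the event that exactly one bit is flipped and that it lies in $v^1$. This event has probability at least $d\delta/2$. Since $d\delta/4=\kappa\gamma^{k-1}$, we obtain
$$R_\sigma\nu_B\ \ge\ \kappa\,U_1\otimes\Delta_*^-+\kappa\gamma^{k-1}\,U_1\otimes Q.$$
Therefore
$$\nu_A\ \ge\ \kappa\,U_1\otimes\Delta_*^++\kappa\,U_1\otimes(\gamma^{k-1}Q-\Gamma_*)\ \ge\ \kappa\,\omega.\tag{8}$$
In particular, $\nu_A$ is a distribution.

Replace the factors $\Delta$ by $\Gamma$ one at a time, using $\|\Delta\|=2$, $\|\Gamma\|\le1$ and Lemma 4.4. This gives
$$\|R_\rho\nu_A-R_{\rho\sigma}\nu_B\|=\kappa\,\|R_\rho(\Delta_*-\Gamma_*)\|\le k2^k\,2^{-M}.\tag{9}$$

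*Step 2: the two instances.* On the block $u$, let $\bar B$ be $B_\delta$ conditioned on $|u|<k$. Note that $\bar B(0)\ge1/2$. Take $P_A$ and $P_B$ from Lemma 4.5 with the present $\sigma$. The instances are as follows.

| | Instance A | Instance B |
|---|---|---|
| Correlation | $\rho$ | $\rho\sigma$ |
| Rate | $\eta$ | $\eta+\rho\delta$ |
| Target | $u$ has at least $k$ ones | every block $v^i$ is nonzero |
| Law of $(u,v)$ given $Y=0$ | $\bar B\otimes\nu_A$ | $U_0\otimes\nu_B$ |
| Law of $(u,v)$ given $Y=1$ | $P_A\otimes R_\sigma\omega$ | $P_B\otimes\omega$ |

Both targets are monotone $k$-DNF formulas, and each agrees with the labels of its instance. Both rates lie in $I$ when $C$ is large enough.

*Step 3: no hypothesis is accurate for both.* Given $h$, let $\pi$ be the probability that $h=1$ under $U_0\otimes\omega$. By (8), the error of $h$ in instance A is at least $\frac12\cdot\frac12\cdot\kappa\pi=3\varepsilon\pi$. Its error in instance B is at least $\frac12\cdot\frac23(1-\pi)$. If $\pi\ge1/2$, the first error exceeds $\varepsilon$. Otherwise, the second exceeds $1/6>\varepsilon$.

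Hence, if a learner succeeds on both instances with probability at least $2/3$, the two laws of its sample are at total variation distance at least $1/3$.

*Step 4: the observations are close.* Given $Y=1$, the noisy $v$ has law $R_{\rho\sigma}\omega$ in both instances and is independent of $u$. By Lemma 4.5, the squared Hellinger distance is at most $4\cdot2^{-M}$.

Given $Y=0$, the blocks $u$ and $v$ are again independent, and (9) controls $v$. It remains to compare $R_\rho\bar B$ with $R_{\rho\sigma}U_0=R_\rho B_\delta$.

Let $B^{\ge}$ be the restriction of $B_\delta$ to $\{|u|\ge k\}$, and let $\pi_0$ be its mass. A union bound gives $\pi_0\le(s\delta)^k\le1/2$. We have
$$R_\rho\bar B-R_\rho B_\delta=\frac{\pi_0\,R_\rho B_\delta-R_\rho B^{\ge}}{1-\pi_0}.$$
By (7), $\lambda s\delta\le1/2$ and $B_\delta\ge U_0/2$, we get pointwise
$$R_\rho B^{\ge}\ \le\ \sum_{i\ge k}(\lambda s\delta)^i\,R_\rho U_0\ \le\ 4(\lambda s\delta)^k\,R_\rho B_\delta.$$
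It follows that $|R_\rho\bar B-R_\rho B_\delta|\le8(\lambda s\delta)^kR_\rho B_\delta$ pointwise. The squared Hellinger distance between these two measures is therefore at most $64(\lambda s\delta)^{2k}$.

Adding the three contributions, the two laws of one noisy example satisfy
$$H^2\ \le\ 64(\lambda s\delta)^{2k}+(k2^k+4)\,2^{-M}\ =\ O\big((L^{2k+4}w_*)^{2k}\big),$$
because $s=O(L^6)$, $\delta=O(L^{2k-2}w_*)$ and $2^{-M}\le w_*^{2k}$. By step 3, a successful learner with $m$ examples has $mH^2\ge1/9$. Since $w_*^{-2k}=n^{k(k+1)}/\varepsilon^{2k}$, this proves the theorem. ∎
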